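\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{lemma}[proposition]{Lemma}

\begin{document}

\title{The accuracy of bootstrap testing for threshold autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recursive residual bootstrap for the supremum Lagrange multiplier (supLM) test of a linear autoregression against a threshold autoregression. Giannerini, Goracci and Rahbek proved that this bootstrap is consistent when the innovations have four moments, but gave no rate. Under the same moment condition, and for innovations with a positive Lipschitz density, we show that the bootstrap distribution, the exact null distribution and their common limit are within Kolmogorov distance $n^{-1/2}$ of each other, up to a power of $\log n$. The residuals are resampled without smoothing, and the threshold may range over a fixed interval or between sample percentiles. For a fixed interval, a minimax bound shows that no estimator of the null distribution improves on the exponent $1/2$. With six moments, the error in the size of the test obeys the same upper bound. The proof rests on a multiscale expansion along the jumps of the score process.
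\end{abstract}

\section{Introduction}\label{sec:intro}

Threshold autoregressive (TAR) models let the dynamics of a series change when one of its lags crosses a level, see Tong (1990). Before fitting such a model, one usually tests whether a linear autoregression suffices. The problem is of the type studied by Davies (1977), since under linearity the threshold is not identified, and it is customary to maximise a test statistic over a range of thresholds. Chan (1990) found the null limit of the likelihood ratio statistic. The supLM statistic has the same limit, and Goracci et al.\ (2021) treat its extension to ARMA models.

The limit depends on the unknown law of the series, so critical values are often obtained by simulation. Hansen (1996) perturbs the score with random multipliers, and Hansen (1999) uses a model-based bootstrap. The work closest to ours is Giannerini, Goracci and Rahbek (2022), hereafter GGR. They prove that, with four moments, the recursive residual bootstrap of the supLM statistic converges weakly in probability to the correct limit. The journal version (Giannerini et al., 2024) also addresses heteroskedasticity. These are consistency theorems and do not bound the error at a given sample size. We know of no earlier rate for this bootstrap test.

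In this paper we show that the error is $O_p(n^{-1/2}(\log n)^c)$ and that the power of $n$ is optimal. The statistic, the resampling scheme and the moment condition are those of GGR. We add the requirement that the innovation density be positive and Lipschitz.

The two usual routes to such a bound meet an obstacle at $n^{-1/4}$. The first is a coupling in the uniform norm, as in Koml\'os, Major and Tusn\'ady (1975). With four moments the normalised score can have jumps of order nearly $n^{-1/4}$, and no continuous process can follow it more closely than that. The second is Gaussian approximation for high-dimensional maxima. The nearly root-$n$ bound of Fang et al.\ (2023) needs every three coordinates to be uniformly non-degenerate, which fails for neighbouring thresholds. Recent work dispenses with covariance restrictions (Gao and Zhang, 2026; Chernozhukov et al., 2026) or allows dependent summands (arXiv:2612.26982). For the bootstrap, however, one must also compare two Gaussian processes whose covariances differ by about $n^{-1/2}$. The general comparison inequality (Chernozhukov et al., 2022, Proposition 2.1) gives only the square root of this difference.

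Our argument splits each jump of the score into dyadic scales. At each scale, the error made in replacing the jump by a Gaussian increment is governed by the probability that the statistic exceeds the critical value near that jump and nowhere else. For distant locations these events are disjoint, so averaging over the location gains the factor needed for the root-$n$ rate. Several ingredients are borrowed. We smooth with the Gaussian part of a Lindeberg scheme, as in Bolthausen (1982). We obtain anti-concentration from the sensitivity bound of Kane (2014), following O'Donnell, Servedio and Tan (2022); see Chernozhukov et al.\ (2026) for the reduction of independent sums to random signs. Estimated matrices are handled through intervals of random length, an idea of Chen and Shao (2007).

Section~\ref{sec:pre} defines the statistic. Section~\ref{sec:boot} describes the bootstrap and states the main theorem. Section~\ref{sec:finite} gives the bound on the size of the test and the minimax lower bound. Section~\ref{sec:proof} contains the proofs, and Appendix~\ref{sec:aux} the auxiliary lemmas.

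\subsection{Notation}

The bootstrap probability given the data is $P^*$. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the maximum norm, $\one(\cdot)$ for indicators and $|I|$ for the length of an interval. For $K:\R\to\R$, $\|K\|_*$ is the sum of $\sup|K|$, the Lipschitz constant and the total variation of $K$. The letter $C$ denotes a positive constant that does not depend on $n$, and $L$ denotes a quantity of the form $C(\log n)^c$. Both may change at each occurrence. Throughout, $n$ is sufficiently large.

\section{Preliminaries}\label{sec:pre}

Fix an order $p\ge1$ and a delay $d\ge1$. Put $k=p+1$, $\bar p=\max(p,d)$, $Z_t=(1,X_{t-1},\dots,X_{t-p})^\intercal$ and $U_t=X_{t-d}$. The TAR$(p)$ model is
\[
X_t=\phi^\intercal Z_t+\Psi^\intercal Z_t\one(U_t\le r)+\eps_t ,
\]
and we test $H_0:\Psi=0$ from $X_1,\dots,X_n$ and the initial values $x_0=(X_0,\dots,X_{1-\bar p})$. Let $\tilde\phi$ be the least squares estimator under $H_0$, let $\tilde\eps_t=X_t-\tilde\phi^\intercal Z_t$, and let $\tilde\sigma^2=(n-k)^{-1}\sum_t\tilde\eps_t^2$. Define
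\[
S_n(r)=\frac1{\sqrt n}\sum_{t=1}^n\eps_tZ_t\one(U_t\le r),\qquad
M_n(r)=\frac1n\sum_{t=1}^nZ_tZ_t^\intercal\one(U_t\le r),
\]
and define $\tilde S_n(r)$ as $S_n(r)$ with $\tilde\eps_t$ in place of $\eps_t$. The supLM statistic $T_n$ is the supremum, over the threshold range, of
\[
T_n(r)=\tilde\sigma^{-2}\,\tilde S_n(r)^\intercal\{M_n(r)-M_n(r)M_n(\infty)^{-1}M_n(r)\}^{-1}\tilde S_n(r).
\]
We set $T_n(r)=0$ when an inverse does not exist. The range is either a fixed interval $[r_L,r_U]$ with $r_L<r_U$, or the interval between the sample quantiles of $X_1,\dots,X_n$ at two distinct fixed levels in $(0,1)$. In the second case $r_L,r_U$ denote the population quantiles. Under $H_0$,
\begin{equation}\label{eq:ols}
\begin{aligned}
\tilde S_n(r)&=S_n(r)-M_n(r)M_n(\infty)^{-1}S_n(\infty),\\
(n-k)\tilde\sigma^2&=\textstyle\sum_t\eps_t^2-S_n(\infty)^\intercal M_n(\infty)^{-1}S_n(\infty).
\end{aligned}
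\end{equation}

To describe the limit, let $\sigma^2=E[\eps_t^2]$ and, for the stationary null process,
\[
M(I)=E[Z_tZ_t^\intercal\one(U_t\in I)],\qquad V(I)=\sigma^2M(I).
\]
Let $G$ be a continuous Gaussian process with independent increments $G(I)\sim N(0,V(I))$. An argument $r$ stands for $(-\infty,r]$. With
\[
A(r)=M(r)M(\infty)^{-1},\qquad B(r)=\{V(r)-A(r)V(r)\}^{-1/2},
\]
the null limit of $T_n$ is
\[
T_\infty=\sup_{r\in[r_L,r_U]}\|B(r)\{G(r)-A(r)G(\infty)\}\|^2 .
\]
For each $r$, the vector inside the norm is standard normal.

\section{The bootstrap}\label{sec:boot}

We use the restricted scheme of GGR. Let $\tilde F_n$ be the empirical law of the residuals. It has mean zero because the regression contains an intercept. Draw $\eps_t^*$ independently from $\tilde F_n$ and, starting from $x_0$, generate
\[
X_t^*=\tilde\phi^\intercal Z_t^*+\eps_t^*,\qquad t=1,\dots,n .
\]
The statistic $T_n^*$ is $T_n$ computed on this series, with the range chosen by the same rule. The bootstrap $p$-value is $p_n^*=P^*(T_n^*\ge T_n)$.

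\subsection{Bootstrap asymptotic theory}

\begin{assumption}\label{ass}
The innovations are iid with law $F$, $E[\eps_t]=0$ and $E[\eps_t^4]<\infty$, and $F$ has an everywhere positive Lipschitz density $f$. The null hypothesis holds, $1-\sum_{i=1}^p\phi_iz^i\ne0$ for $|z|\le1$, and $\{X_t\}$ is the stationary solution.
\end{assumption}

\begin{remark}
The density condition is not part of Assumption 1 of GGR, although their proof uses a continuous stationary density. It holds for normal, logistic, Laplace and Student laws, the last with more than four degrees of freedom.
\end{remark}

We treat the original series and the bootstrap series together, by proving one bound for all autoregressions close to the true one. Their innovations may be discrete.

\begin{definition}\label{def:nb}
Let $\lambda$ be a fixed constant times a fixed power of $\log n$. The pair $(\phi',F')$ is a \emph{$\lambda$-neighbour} of $(\phi,F)$ if:
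\begin{itemize}
\item[(N1)] $\|\phi'-\phi\|\le\lambda n^{-1/2}$, $\int x\,dF'=0$ and $\int x^4dF'\le\lambda$;
\item[(N2)] $|F'(I)-F(I)|\le\lambda(\sqrt{|I|/n}+1/n)$ for all intervals with $|I|\le1$;
\item[(N3)] $|\int x^jK(x)\,d(F'-F)|\le\lambda n^{-1/2}\|K\|_*$ for $j=0,1,2$ whenever $\|K\|_*<\infty$.
\end{itemize}
\end{definition}

The first proposition places the bootstrap model in such a neighbourhood.

\begin{proposition}\label{prop:nb}
Let $\Omega_n=\{\sum_{t=1}^n\eps_t^4\le n\log n\}$. Under Assumption~\ref{ass} there is a $\lambda$ such that $(\tilde\phi,\tilde F_n)$ is a $\lambda$-neighbour of $(\phi,F)$ with probability at least $P(\Omega_n)-C/n$.
\end{proposition}

The second carries most of the work.

\begin{proposition}\label{prop:BE}
\textbf{(Uniform Berry--Esseen bound)} Let Assumption~\ref{ass} hold. Let $T_n'$ be the supLM statistic of an autoregression with coefficients $\phi'$, iid innovations of law $F'$ and non-random initial values $x_0$. Uniformly over $x_0$ and over the $\lambda$-neighbours of $(\phi,F)$,
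\[
\sup_x|P(T_n'\le x)-P(T_\infty\le x)|\le L(1+\|x_0\|)\,n^{-1/2},
\]
where $T_\infty$ is the limit associated with $(\phi,F)$.
\end{proposition}

Together they give our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, under Assumption~\ref{ass}, for either kind of threshold range and with $\rho_n=n^{-1/2}(\log n)^c$,
\begin{align*}
\sup_x|P(T_n\le x)-P(T_\infty\le x)|&=O(\rho_n),\\
\sup_x|P^*(T_n^*\le x)-P(T_\infty\le x)|&=O_p(\rho_n).
\end{align*}
Consequently, $\sup_x|P^*(T_n^*\le x)-P(T_n\le x)|=O_p(\rho_n)$.
\end{theorem}

\begin{remark}\label{rem:unif}
The main theorem of GGR amounts to the second display with $o_p(1)$ on the right. We have not optimised $c$. The other constants depend only on $p$, $d$, the range, upper bounds for $|\phi_0|$, $E[\eps_t^4]$ and the Lipschitz constant of $f$, lower bounds for $f$ on compact sets, and the distance of the autoregressive roots from the unit circle.
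\end{remark}

\section{Finite sample accuracy}\label{sec:finite}

\subsection{Size of the test}

\begin{proposition}\label{prop:size}
Under Assumption~\ref{ass},
\[
\sup_{0<\alpha<1}|P(p_n^*\le\alpha)-\alpha|\le C\rho_n+P(\Omega_n^c).
\]
If $E[\eps_t^6]<\infty$, the right side is $O(\rho_n)$.
\end{proposition}

The sixth moment is used only to bound $P(\Omega_n^c)$. We do not claim that it is necessary, or that this bound on the size is sharp.

\subsection{Optimality of the rate}

Take a fixed range $[r_L,r_U]$, and let $P_\sigma$ be the null model in which the $X_t$ are iid $N(r_L,\sigma^2)$. By Remark~\ref{rem:unif}, Theorem~\ref{thm:main} holds uniformly over $\sigma\in[1,2]$. Even in this one-parameter family, the null distribution cannot be estimated at a rate faster than $n^{-1/2}$.

\begin{proposition}\label{prop:lower}
There are $x\in\R$ and $c_0>0$ such that, for all large $n$ and every estimator $\hat H_n$,
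\[
\sup_{\sigma\in[1,2]}P_\sigma\left(|\hat H_n-P_\sigma(T_n\le x)|\ge c_0n^{-1/2}\right)\ge\tfrac14 .
\]
\end{proposition}

\section{Proofs}\label{sec:proof}

The inequalities of Kane, Nazarov, Kahane--Khintchine, Nemirovski, Freedman and Bercu--Touati are stated in Lemma~\ref{lem:tools}.

\subsubsection*{Proof of Proposition~\ref{prop:nb}}

We work on $\Omega_n$ and discard events of probability $O(1/n)$. We may thus assume that $\|x_0\|^4\le n$. The entries of $M_n(\infty)$ have variance $O(1/n)$, so we may also assume $\|M_n(\infty)^{-1}\|\le C$. Stability of the recursion gives $\sum_t\|Z_t\|^4\le Ln$. The Bercu--Touati inequality then gives $\|S_n(\infty)\|\le L$. Hence $\|\tilde\phi-\phi\|\le Ln^{-1/2}$ and $\sum_t\tilde\eps_t^4\le Ln$, which proves (N1).

For $a\in\R^k$, let $F_{n,a}$ be the empirical law of $\eps_t-a^\intercal Z_t$. The sum $nF_{n,a}(I)-\sum_tF(I+a^\intercal Z_t)$ is a martingale with increments bounded by one and predictable variation at most $Cn|I|$. By Freedman's inequality and a union bound, its modulus is at most $L(\sqrt{n|I|}+1)$ whenever the coordinates of $a$ and the endpoints of $I$ lie in $n^{-2}\mathbb Z\cap[-2n,2n]$. Rounding $\tilde\phi-\phi$ to this grid moves each residual by at most $1/n$. Also, $|F(I+u)-F(I)|\le C|I||u|$. Approximating $I$ from inside and outside by grid intervals, to within $O(1/n)$, proves (N2) for $I\subset[-n,n]$. The other intervals of length at most one contain no residual and have $F$-mass $O(1/n)$.

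For (N3), choose $O(n)$ points, including $0$ and $\pm\infty$, that cut the line into intervals on which $\int(1+x^2)dF\le1/n$. The Bercu--Touati inequality gives
\[
\Big|\int_{(-\infty,z]}x^jd(F_{n,0}-F)\Big|\le Ln^{-1/2},\qquad j=0,1,2,
\]
at these points, and monotonicity between them extends the bound to all $z$. Integration by parts yields (N3) for $F_{n,0}$. Finally,
\[
|\tilde\eps_t^{\,j}K(\tilde\eps_t)-\eps_t^jK(\eps_t)|\le C\|K\|_*\|\tilde\phi-\phi\|\,\|Z_t\|(1+\eps_t^2+\tilde\eps_t^2),
\]
and the average of the right side is at most $Ln^{-1/2}\|K\|_*$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:BE}}

In this proof $X_t$, $\eps_t$ and all sample quantities belong to the neighbour, while $M$, $V$, $A$, $B$, $G$ and $\sigma$ belong to the true model. We take $G$ independent of the innovations, which we extend to all $t\in\mathbb Z$. We may assume $\|x_0\|\le\sqrt n$. By (N1)--(N3),
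\begin{equation}\label{eq:basic}
|E[\eps_t^2]-\sigma^2|\le Ln^{-1/2},\quad E[\eps_t^4]\le L,\quad F'(I)\le L|I|\ \text{ if }|I|\ge1/n .
\end{equation}
Parts 1--6 give a Gaussian approximation for a discretised score. Part 7 transfers it to the statistic on a fixed range, and Part 8 treats percentiles.

\medskip\noindent\textbf{PART 1.} \textit{Discretisation.}
Let $\mu'$ and $\psi_i'$ be the stationary mean and the moving average coefficients associated with $\phi'$. The $\psi_i'$ decay geometrically, uniformly over the neighbours. Put
\begin{equation}\label{eq:trunc}
\bar X_t=\mu'+\sum_{i=0}^{m_0}\psi_i'\eps_{t-i},\qquad m_0=\lceil C\log n\rceil,\qquad m=m_0+\bar p ,
\end{equation}
with $C$ so large that $\sum_{i>m_0}|\psi_i'|\le n^{-10}$ and $E|X_t-\bar X_t|\le n^{-10}$ for $t>m_0$. Define $\bar Z_t$ and $\bar U_t$ from $\{\bar X_t\}$.

Let $N=2^J\in[n,2n)$ and $r_l=r_0+l(r_U-r_L+2)/N$ for $0\le l\le N$. By averaging over $r_0\in[r_L-1,r_L-\frac12]$, we can fix $r_0$ so that, with probability $1-O(n^{-3})$, none of $\bar U_1,\dots,\bar U_n$ is within $n^{-5}$ of a point $r_l$. The \emph{inner cells} are $\cC_l=(r_{l-1},r_l]$, $1\le l\le N$. The \emph{outer cells} are $\cC_0=(-\infty,r_0]$ and $\cC_{N+1}=(r_N,\infty)$. Let $l_t$ index the cell containing $\bar U_t$, and call $v_t=n^{-1/2}\eps_t\bar Z_t$ the \emph{mark}. The pair $(v_t,l_t)$ is a function of $\eps_{t-m},\dots,\eps_t$.

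Let $\mathcal W$ be a $1/n$-net of the unit sphere of $\R^k$ with at most $(3n)^k$ points. Let $\Gamma$ be the set of indices $\gamma=(l,w,\theta)$ with $1\le l\le N$, $w\in\mathcal W$ and $\theta\in\{0,1\}^n$. We say that $\gamma$ is \emph{located} in $\cC_l$. Set
\[
\chi_t(\gamma)=\one(l_t<l)+\theta_t\one(l_t=l),\qquad
e_{t,\gamma}=w^\intercal B(r_l)\{\chi_t(\gamma)v_t-A(r_l)v_t\},
\]
and $Y_t=e_1+\dots+e_t\in\R^\Gamma$, with $Y_0=0$. The label $\theta$ allows for every ordering of the observations inside a cell, so ties cause no difficulty. For $z=(z^0,\dots,z^{N+1})\in\cH=(\R^k)^{N+2}$, define $[z]\in\R^\Gamma$ by
\[
[z]_\gamma=w^\intercal B(r_l)\Big\{\sum_{i\le l}z^i-A(r_l)\sum_{i\le N+1}z^i\Big\}.
\]
We regard $G$ as the element $(G(\cC_l))_l$ of $\cH$. For non-empty $\Lambda\subset\Gamma$, let $\Phi_\Lambda(y)=\max_{\gamma\in\Lambda}y_\gamma$. We shall prove that, uniformly in $\Lambda$ and $x$,
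\begin{equation}\label{eq:goal}
|P(\Phi_\Lambda(Y_n)\le x)-P(\Phi_\Lambda([G])\le x)|\le Ln^{-1/2}.
\end{equation}

\medskip\noindent\textbf{PART 2.} \textit{Anti-concentration.}
Call a random variable \emph{additive} if it is the norm of a sum $\sum_{t=1}^ng_t(\eps_{t-m},\dots,\eps_t)$ in a finite-dimensional normed space. Finite sums of additive variables are additive. We claim that, for all $\Lambda$, $y$, $x$, $\delta\ge0$ and additive $\Delta,\Delta'$,
\begin{align}
P(|\Phi_\Lambda(y+\sqrt s[G])-x|\le\delta)&\le L\delta\quad\text{if }s\ge1/4,\label{eq:ac1}\\
P(|\Phi_\Lambda(y+Y_t)-x|\le\delta\mid\eps_\tau,\ \tau>n/3)&\le L(\delta+n^{-1/2})\quad\text{if }t\ge n/2,\label{eq:ac2}\\
P(|\Phi_\Lambda(Y_n)-x|\le\Delta\Delta')&\le L\{(E\Delta^2E\Delta'^2)^{1/2}+n^{-1/2}\}.\label{eq:ac3}
\end{align}
In Eq.~\eqref{eq:ac2} the conditioning variables may be given arbitrary real values. Eq.~\eqref{eq:ac1} is Nazarov's inequality, since $[G]_\gamma$ is standard normal and does not depend on $\theta$.

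For the other two, consider the times $\tau_i=(2m+1)i$, $i\ge1$, with $\tau_i+m\le n/3$. Generate $\eps_{\tau_i}$ by making two independent draws $\eps_{\tau_i}^\pm$ and selecting one with a fair sign $\omega_i$. A superscript $\pm$ refers to the sequence in which all the signs equal $\pm1$. Each $e_\tau$ depends on at most one sign. Thus, for $t\ge n/2$,
\[
Y_t=y_0+\frac12\sum_i\omega_iD_i,\qquad D_i=\sum_{\tau=\tau_i}^{\tau_i+m}(e_\tau^+-e_\tau^-),
\]
where $y_0$ is free of the signs. The $D_i$ are independent and involve only times up to $n/3$.

Suppose first that $\theta\equiv1$. The terms of $D_{i,\gamma}$ are martingale differences, so Lemma~\ref{lem:compare} gives $ED_{i,\gamma}^2\ge2Ee_{\tau_i,\gamma}^2\ge1/n$. Also $ED_{i,\gamma}^4\le Ln^{-2}$. By the Paley--Zygmund inequality, $|D_{i,\gamma}|\ge(4n)^{-1/2}$ with probability at least $1/L$. Hoeffding's inequality shows that, with probability $1-O(1/n)$, each row $(D_{i,\gamma})_i$ with $\theta\equiv1$ has at least $n/L$ entries of this size.

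Next, given the innovations before time $\tau-d$, the point $\bar U_\tau^\pm$ falls in a given inner cell with probability at most $L/n$. The number of these points in the cell therefore has an exponential moment of at most $e^L$. Hence, with probability $1-O(1/n)$, no inner cell contains more than $L$ of the points with $\tau\le n/3$. In that case a change of $\theta$ alters at most $L$ entries of a row. We conclude that, on an event of probability $1-O(1/n)$ determined by the draws up to time $n/3$, there are at most $e^L$ distinct rows, and each has at least $n/L$ entries of modulus at least $(4n)^{-1/2}$.

Fix all the draws, within this event. As a function of the signs, $\one(\Phi_\Lambda(y+Y_t)\le x)$ is the indicator of an intersection of at most $e^L$ halfspaces. By Kane's inequality its average sensitivity is at most $L\sqrt n$. By Hoeffding's inequality, outside a set of signs of probability $1/n$, every row has at least $n/L$ entries with $\omega_iD_{i,\gamma}\le-(4n)^{-1/2}$. If in addition $x-(4n)^{-1/2}<\Phi_\Lambda(y+Y_t)\le x$, then reversing any such sign in a maximising row changes the indicator. This strip therefore has probability at most $Ln^{-1/2}$. Covering $[x-\delta,x+\delta]$ by strips bounds its probability, over the signs alone, by $L(\delta+n^{-1/2})$. Eq.~\eqref{eq:ac2} follows.

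Given the draws, an additive variable is the norm of an affine function of the signs. By the Kahane--Khintchine inequality of order $\log n$, we have $\Delta\Delta'\le L(E_\omega\Delta^2E_\omega\Delta'^2)^{1/2}$ outside a set of signs of probability $1/n$. Here $E_\omega$ averages over the signs. Using this value as $\delta$, and then the Cauchy--Schwarz inequality, proves Eq.~\eqref{eq:ac3}.

\medskip\noindent\textbf{PART 3.} \textit{Derivatives of the smoothed indicator.}
Fix $\Lambda$, $x$ and $s\in[1/n,2]$. Put
\[
\eta=1/\log n,\quad \xi=\sqrt s[G],\quad g(y)=\one(\Phi_\Lambda(y)\le x),\quad h(y)=h_s(y)=Eg(y+\xi).
\]
Give $\cH$ the Euclidean norm $|z|^2=\sum_l(z^l)^\intercal V(\cC_l)^{-1}z^l$, for which $G$ is standard Gaussian. If $z$ is supported on the cells of an interval $I$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:amp}
\|[z]\|_\infty\le C\|V(I)\|^{1/2}|z|.
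\end{equation}
If its components also sum to zero, then $[z]$ vanishes at the indices located outside $I$.

For $0\le j\le J$, let $\cD_j$ be the partition of $I_0=(r_0,r_N]$ into $2^j$ equal intervals. For $I\in\cD_j$, let $I_-$ and $I_+$ be its left and right neighbours in $\cD_j\cup\{\cC_0,\cC_{N+1}\}$. With $\delta_j=\sqrt{s2^{-j}}\log n$, define $\cE_I=\cE_I^\Lambda$ as the set of $y$ such that
\begin{gather*}
x<\Phi_\Lambda(y)\le x+\delta_j,\\
y_\gamma\le x\ \text{ for all $\gamma\in\Lambda$ located outside }I_-\cup I\cup I_+ .
\end{gather*}
Let $\pi_I(y)=\pi_I^\Lambda(y)=P(y+\xi\in\cE_I)+n^{-10}$. A vector belongs to at most three of the sets $\cE_I$, $I\in\cD_j$. Hence
\begin{equation}\label{eq:disjoint}
\sum_{I\in\cD_j}\pi_I(y)\le3P(|\Phi_\Lambda(y+\xi)-x|\le\delta_j)+2n^{-9}.
\end{equation}
The likelihood ratio of a Gaussian shift of length $O(\eta)$ is bounded, except on a set of shifted probability at most $n^{-10}$. Therefore
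\begin{equation}\label{eq:shift}
\pi_I(y+[z])\le C\pi_I(y)\qquad\text{if }|z|=O(\eta\sqrt s).
\end{equation}

Say that $z$ is \emph{attached} to $I\in\cD_j$ if $j=0$, or if $z$ is supported on the parent of $I$ in $\cD_{j-1}$ and its components sum to zero. Write $\nabla^qh(y)$ for the $q$th derivative of $z\mapsto h(y+[z])$ at zero. We claim that, if $1\le q\le3$ and one of $z_1,\dots,z_q$ is attached to $I$, then
\begin{equation}\label{eq:deriv}
|\nabla^qh(y)(z_1,\dots,z_q)|\le L\,\pi_I(y)\prod_{i=1}^q\frac{|z_i|}{\sqrt s}.
\end{equation}
Take $|z_i|=1$ and let $z_1$ be attached to $I$. The derivative equals $s^{-q/2}E[g(y+\xi)H]$, where $H$ is the corresponding derivative of $\exp(\langle z,G\rangle-|z|^2/2)$. This is a polynomial of degree $q$ in the $\langle z_i,G\rangle$, with bounded coefficients. H\"older's inequality with exponent $\log n$ shows that, for any event $\mathcal B$,
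\begin{equation}\label{eq:holder}
E[|H|\one(\mathcal B)]\le L\{P(\mathcal B)+n^{-12}\}.
\end{equation}
Obtain $\xi'$ from $\xi$ by redrawing the component of $G$ along $z_1$. Since $H$ averages to zero over that component, $E[g(y+\xi')H]=0$. The vectors $\xi$ and $\xi'$ agree outside $I_-\cup I\cup I_+$. By Eq.~\eqref{eq:amp} and Lemma~\ref{lem:info}, they differ by at most $\delta_j$, except with probability $n^{-10}$. When they are this close, $g(y+\xi)=0$ and $g(y+\xi')=1$ force $y+\xi\in\cE_I$. By exchangeability, $P(g(y+\xi)\ne g(y+\xi'))\le2\pi_I(y)$. Now Eq.~\eqref{eq:holder} gives Eq.~\eqref{eq:deriv}.

\medskip\noindent\textbf{PART 4.} \textit{Expansion along one summand.}
For an interval $I$ made of cells and $v\in\R^k$, let $|v|_I^2=v^\intercal V(I)^{-1}v$. Let $R_Iv\in\cH$ have components $V(\cC_l)V(I)^{-1}v$ for $\cC_l\subset I$, and zero otherwise. These components sum to $v$, and $|R_Iv|=|v|_I$.

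Consider a summand $e$ with mark $v$ and cell $\cC$. If $\cC$ is inner, let $I_j\in\cD_j$ contain it, and put
\[
z_0=R_{I_0}v,\qquad z_j=R_{I_j}v-R_{I_{j-1}}v\quad(1\le j\le J).
\]
If $\cC$ is outer, use only the level $j=0$, with $z_0=R_\cC v$. In both cases $z_j$ is attached to $I_j$ and $\hat e:=\sum_jz_j=R_\cC v$. Set
\[
b=1+\sqrt n\|v\|,\qquad\kappa_j=b\sqrt{2^j/(ns)} .
\]
Lemma~\ref{lem:info} gives $|z_j|\le C\sqrt s\,\kappa_j$ and, for an inner cell, $|v|_{I_j}\le C\sqrt s\,\kappa_j$. Fix a constant $C_0$ with $\|e\|_\infty\le C_0\|v\|$, and define
\begin{align*}
Q(y,e)&=\nabla^2h(y)(\hat e,\hat e),\\
\cR(y,e)&=\sum_j\min(\kappa_j^2,\kappa_j^3)\,\pi_{I_j}(y)+\kappa_0^2\,P(|\Phi_\Lambda(y+\xi)-x|\le C_0\|v\|).
\end{align*}
In this part probabilities refer to $\xi$ only. Note that $\cR\ge n^{-12}$. We claim that, for any two summands $e$ and $e'$,
\begin{align}
|h(y+e)-h(y)-\nabla h(y)(\hat e)-\tfrac12Q(y,e)|&\le L\cR(y,e),\label{eq:taylor1}\\
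|Q(y+e,e')-Q(y,e')|\le L\{\cR(y,e)+\cR(y,e')&+\cR(y+e,e')\}.\label{eq:taylor2}
\end{align}

Let $z=\sum_{j:\kappa_j\le\eta}z_j$ be the \emph{coarse part} of $\hat e$, so that $|z|\le C\eta\sqrt s$. We first show that
\begin{equation}\label{eq:jump}
P\big(g(y+e+\xi)\ne g(y+[z]+\xi)\big)\le L\cR(y,e).
\end{equation}
If $\kappa_0>\eta$, then $z=0$ and the last term of $\cR$ suffices. If $\kappa_0\le\eta$ and the cell is outer, then $e=[z]$. In the remaining case, since $\kappa_J\ge2^{-1/2}$, we have $z=R_Iv$ for some $I=I_j$ with $\eta/\sqrt2<\kappa_j\le\eta$.

The difference $e-[z]$ then vanishes outside $I$. At an index located in $I$ it equals $w^\intercal B(r_l)u$, where $u=\pm V(I')V(I)^{-1}v$ for some $I'\subset I$. Thus $|u|_I\le|v|_I$, and $\|e-[z]\|_\infty\le\delta_j$. Every such $u$ lies in the convex hull of $u_1,\dots,u_{2k}$, the columns of $\pm\sqrt k\,|v|_IV(I)^{1/2}$. Put
\[
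\zeta_a=R_{I_-}u_a-R_{I_+}u_a .
\]
Then $[\zeta_a]$ equals $w^\intercal B(r_l)u_a$ on $I$ and vanishes outside $I_-\cup I\cup I_+$. By Lemma~\ref{lem:info}, $|\zeta_a|\le C|v|_I\le C\eta\sqrt s$. The partial sums of $\zeta_a$ up to any inner cell have norm at most $C2^{-j/2}|v|_I$, so $\|[\zeta_a]\|_\infty\le\delta_j$.

Write $y'=y+[z]+\xi$. If $g(y')=0$ and $g(y+e+\xi)=1$, then $y'\in\cE_I$. If $g(y')=1$ and $g(y+e+\xi)=0$, then $y'_\gamma+w^\intercal B(r_l)u>x$ for some $\gamma\in\Lambda$ located in $I$. The same inequality holds with some $u_a$ in place of $u$, and then $y'+[\zeta_a]\in\cE_I$. By Eq.~\eqref{eq:shift}, these $2k+1$ events have total probability at most $C\pi_I(y)\le L\cR(y,e)$. This proves Eq.~\eqref{eq:jump}.

Let $z'$ be the coarse part of $\hat e'$. Expand each derivative below into at most $(J+1)^3$ terms according to the levels. In each term apply Eq.~\eqref{eq:deriv}, using the interval of the factor with the largest $\kappa_j$. Since $\kappa+\kappa^2\le L\min(\kappa^2,\kappa^3)$ for $\kappa>\eta$, we get
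\begin{equation}\label{eq:fine}
|\nabla h(y)(\hat e-z)|+|Q(y,e)-\nabla^2h(y)(z,z)|\le L\cR(y,e).
\end{equation}
Using also Eq.~\eqref{eq:shift}, we get, for $0\le\vartheta\le1$,
\begin{equation}\label{eq:third}
|\nabla^3h(y+\vartheta[z])(z,z',z')|\le L\{\cR(y,e)+\cR(y,e')\}.
\end{equation}
Eq.~\eqref{eq:taylor1} follows from Eq.~\eqref{eq:jump}, Taylor's formula for $h(y+[z])$, Eq.~\eqref{eq:third} with $e'=e$, and Eq.~\eqref{eq:fine}. For Eq.~\eqref{eq:taylor2}, use Eq.~\eqref{eq:fine} to replace $Q(\cdot,e')$ by $\nabla^2h(\cdot)(z',z')$ at both $y$ and $y+e$. Since $|z'|\le\sqrt s$, Eqs.~\eqref{eq:holder} and \eqref{eq:jump} allow us to move the second point to $y+[z]$ at cost $L\cR(y,e)$. Eq.~\eqref{eq:third} then moves it to $y$.

\medskip\noindent\textbf{PART 5.} \textit{The expected remainder.}
Both $Q$ and $\cR$ depend on a summand only through its mark and cell, so they are defined for $e_t$ with $t>n$ too. Let $0\le i\le n$ and $t>i$, and suppose that $s\ge1/4$ or $i\ge n/2$. We claim that
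\begin{equation}\label{eq:ER}
E\cR(Y_i,e_t)\le Ln^{-3/2}/s .
\end{equation}
By Eq.~\eqref{eq:ac1} or Eq.~\eqref{eq:ac2}, for every $\Lambda'$ and any fixed values of $\eps_{t-2m},\dots,\eps_t$,
\begin{equation}\label{eq:ac4}
P(|\Phi_{\Lambda'}(Y_i+\xi)-x|\le\delta\mid\eps_{t-2m},\dots,\eps_t)\le L(\delta+n^{-1/2}).
\end{equation}
The last term of $\cR$ therefore has expectation at most $LE[b^3]n^{-3/2}/s$, as required.

For the other terms we average over the position of $\bar U_t$. The difficulty is that $\eps_{t-d}$ affects both this position and $Y_i$. Condition on $\mathcal A=(\eps_\tau:t-2m\le\tau\le t,\ \tau\ne t-d)$, and let
\[
W=1+\sum_{t-2m\le\tau<t,\ \tau\ne t-d}|\eps_\tau| .
\]
Now $\bar U_t$ is $\eps_{t-d}$ plus a constant. Write $Y_i(u)$ for the value of $Y_i$ when $\bar U_t=u$. For $u\in I_0$ we have $b\le C(1+|\eps_t|)W$. Only the summands $e_\tau$ with $t-d\le\tau\le i$ depend on $u$. Their cells are determined by $\mathcal A$, and their marks are affine in $u$ with slope at most $CWn^{-1/2}$.

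Split $\Lambda$ into at most $2^d$ sets $\Lambda'$ on each of which the corresponding $\chi_\tau$ are constant. Let $\mathcal U$ be an $(\eta/W)$-net of $I_0$ with at most $LW$ points, and let $u'\in\mathcal U$ be nearest to $u$. On each $\Lambda'$ we have $Y_i(u)-Y_i(u')=[z]$, where $z$ places the change in $v_\tau$ in $\cC_0$ if $\chi_\tau=1$, and in $\cC_{N+1}$ otherwise. Here $|z|\le C\eta n^{-1/2}\le C\eta\sqrt s$. Since $\cE_I^\Lambda\subset\bigcup_{\Lambda'}\cE_I^{\Lambda'}$, Eq.~\eqref{eq:shift} yields
\[
\pi_I^\Lambda(Y_i(u))\le C\sum_{u'\in\mathcal U}\sum_{\Lambda'}\pi_I^{\Lambda'}(Y_i(u')),\qquad u\in I_0 .
\]
The right side does not involve $\eps_{t-d}$. By Eq.~\eqref{eq:basic}, integrating $\one(\bar U_t\in I)$ over $\eps_{t-d}$ gives at most $L2^{-j}$. Sum over $I\in\cD_j$ and apply Eqs.~\eqref{eq:disjoint} and \eqref{eq:ac4} to obtain
\[
E[\one(\bar U_t\in I_0)\,\pi_{I_j}(Y_i)\mid\mathcal A]\le LW2^{-j}(\delta_j+n^{-1/2}).
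\]
Since $E[(1+|\eps_t|)^3W^4]\le L$,
\[
E[b^3\one(\bar U_t\in I_0)\,\pi_{I_j}(Y_i)]\le L2^{-j}(\delta_j+n^{-1/2}).
\]
On $\{\bar U_t\notin I_0\}$ only $j=0$ occurs, and the same bound follows directly from Eq.~\eqref{eq:ac4}. Finally, with $a_j=\sqrt{2^j/(ns)}$, we have $\min(\kappa_j^2,\kappa_j^3)\le b^3\min(a_j^2,a_j^3)$ and
\[
\min(a_j^2,a_j^3)\,2^{-j}(\delta_j+n^{-1/2})\le2^{-j}(a_j^3\delta_j+a_j^2n^{-1/2})=\frac{1+\log n}{n^{3/2}s}.
\]
Summing over $j$ proves Eq.~\eqref{eq:ER}.

\medskip\noindent\textbf{PART 6.} \textit{Replacement of the summands.}
Fix $1\le t\le n$ and $\vartheta\in[0,1]$, and let $s=(n+2-t-\vartheta)/n$. Write $\approx$ for equality up to $Ln^{-3/2}/s$. Put $i_0=\max(t-m-1,0)$ and $t'=t+m+1$. Every $i\ge i_0$ satisfies $s\ge1/4$ or $i\ge n/2$, so Part 5 applies.

The variable $\nabla h(Y_{t-1})(\hat e_t)$ is $\eps_t$ times an integrable function of the past, and has mean zero. Eqs.~\eqref{eq:taylor1} and \eqref{eq:ER} therefore give
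\[
E[h(Y_t)-h(Y_{t-1})]\approx\tfrac12EQ(Y_{t-1},e_t).
\]
The pairs $(v_t,l_t)$ and $(v_{t'},l_{t'})$ have the same law, and each is independent of $Y_{i_0}$. Applying Eqs.~\eqref{eq:taylor2} and \eqref{eq:ER} at most $2m+1$ times, we find, for $i\in\{t-1,t\}$,
\[
EQ(Y_{t-1},e_t)\approx EQ(Y_{i_0},e_t)=EQ(Y_{i_0},e_{t'})\approx EQ(Y_i,e_{t'}).
\]

We compare the last expression with $\partial_sh$. For a dyadic interval $I$ with parent $I^\uparrow$, let $Q_I$ be the symmetric matrix of the quadratic form
\[
v\mapsto\nabla^2h(y)(R_Iv-R_{I^\uparrow}v,\ R_Iv+R_{I^\uparrow}v).
\]
For $I_0$ and the two outer cells, use the same definition with $R_{I^\uparrow}=0$. By Eq.~\eqref{eq:deriv}, $|v^\intercal Q_Iv|\le Ls^{-1}\pi_I(y)|v|_I^2$, where $\pi_I$ means $\pi_{I_0}$ for an outer cell. These forms telescope along the intervals that contain a given cell. The heat equation and the definition of $\bar V$ in Lemma~\ref{lem:compare} thus give
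\[
2\partial_sh(y)=\sum_I\tr\{Q_IV(I)\},\qquad nEQ(y,e_{t'})=\sum_I\tr\{Q_I\bar V(I)\}.
\]
Now $Y_i$ is independent of $(v_{t'},l_{t'})$. By Lemma~\ref{lem:compare} and Eqs.~\eqref{eq:disjoint} and \eqref{eq:ac4},
\[
|nEQ(Y_i,e_{t'})-2E\partial_sh(Y_i)|\le\frac Ls\sum_{j\le J}\sqrt{\frac{2^j}n}\,(\delta_j+n^{-1/2})\le\frac L{s\sqrt n}.
\]
We have shown that $E[h(Y_t)-h(Y_{t-1})]\approx n^{-1}E\partial_sh(Y_i)$ for $i=t-1$ and $i=t$. Since $ds/d\vartheta=-1/n$, the derivative in $\vartheta$ of
\[
(1-\vartheta)Eh_s(Y_{t-1})+\vartheta Eh_s(Y_t)
\]
is at most $Ln^{-3/2}/s$ in modulus. Integrating and summing over $t$,
\[
|Eh_{1/n}(Y_n)-h_{1+1/n}(0)|\le\frac L{\sqrt n}\sum_{t=1}^n\frac1{n+1-t}\le\frac L{\sqrt n}.
\]
We have $\|[G]\|_\infty\le\log n$ with probability $1-O(1/n)$. Eqs.~\eqref{eq:ac1} and \eqref{eq:ac2} then remove the extra variance $1/n$ from both terms at cost $Ln^{-1/2}$. This proves Eq.~\eqref{eq:goal}.

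\medskip\noindent\textbf{PART 7.} \textit{The statistic on a fixed range.}
Define $\bar M_n$ as $M_n$ with $(\bar Z_t,\bar U_t)$ in place of $(Z_t,U_t)$, and put $r_{N+1}=\infty$. The variables
\begin{align*}
\Delta'&=1+\Big\|\sum_tv_t\Big\|+\max_{\gamma\in\Gamma}\Big\|\sum_t\chi_t(\gamma)v_t\Big\|,\\
\Delta&=\frac{\Delta'}{\sqrt n}+\frac1{\sqrt n}\sum_{t=1}^m(1+|\eps_t|)(\|Z_t\|+\|\bar Z_t\|)\\
&\quad+\max_{0\le l\le N+1}\|\bar M_n(r_l)-M(r_l)\|+\Big|\frac1n\sum_t\eps_t^2-\sigma^2\Big|
\end{align*}
are additive. The maximum in $\Delta'$ is at most
\[
\max_{1\le l\le N}\Big\|\sum_tv_t\one(l_t<l)\Big\|+\max_{1\le l\le N}\sum_t\|v_t\|\one(l_t=l).
\]
The first sums are centred. The second have mean at most $L$, by the Cauchy--Schwarz inequality and Eq.~\eqref{eq:basic}. Split each sum into $m+1$ sums of independent terms and apply Nemirovski's inequality. Do the same for $\bar M_n$, whose bias is bounded by Lemma~\ref{lem:compare}. This gives
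\[
E\Delta'^2\le L,\qquad E\Delta^2\le L(1+\|x_0\|)^2/n .
\]

Outside an event of probability at most $L(1+\|x_0\|)n^{-1/2}$, the following all hold: $\Delta$ is smaller than a prescribed positive constant; $|\eps_t|\le n$ for $-m\le t\le n$; $|X_t-\bar X_t|\le n^{-5}$ for $m_0<t\le n$; and $U_t\in\cC_{l_t}$ for $m<t\le n$. Take $r$ in an inner cell $\cC_l$ and $\theta_t=\one(U_t\le r)$, or take $r=r_l$ and $\theta\equiv1$. Then $S_n(r)$ and $S_n(\infty)$ are within $C\Delta$ of $\sum_t\chi_tv_t$ and $\sum_tv_t$, respectively. Since $M_n$ is increasing in the positive semidefinite order, $M_n(r)$ and $M_n(\infty)$ are within $C\Delta$ of $M(r_l)$ and $M(\infty)$. Eq.~\eqref{eq:ols} gives $|\tilde\sigma^2-\sigma^2|\le C\Delta$, and then
\[
\Big|T_n(r)^{1/2}-\max_{w\in\mathcal W}Y_{n,(l,w,\theta)}\Big|\le C\Delta\Delta' .
\]
Let $\Lambda_-$ consist of the indices with $r_l\in[r_L,r_U]$ and $\theta\equiv1$. Let $\Lambda_+$ consist of all indices whose cell meets $[r_L,r_U]$. We obtain
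\[
\Phi_{\Lambda_-}(Y_n)-C\Delta\Delta'\le T_n^{1/2}\le\Phi_{\Lambda_+}(Y_n)+C\Delta\Delta' .
\]
On the Gaussian side, L\'evy's inequality shows that, with probability $1-O(1/n)$, the process $G$ is bounded by $L$ and oscillates by at most $Ln^{-1/2}$ on each inner cell. In that case both $\Phi_{\Lambda_\pm}([G])$ are within $Ln^{-1/2}$ of $T_\infty^{1/2}$. The proposition for a fixed range now follows from Eqs.~\eqref{eq:ac3}, \eqref{eq:goal} and \eqref{eq:ac1}. The Gaussian estimates also bound every atom of $T_\infty$ by $Ln^{-1/2}$, so its law is continuous.

\medskip\noindent\textbf{PART 8.} \textit{Percentiles.}
By Lemma~\ref{lem:compare}, near $r_L$ and $r_U$ the distribution function of $\bar X_t$ is within $Ln^{-1/2}$ of the true stationary one, whose density is bounded below there. Apply Hoeffding's inequality to the $m+1$ independent subsequences. With probability $1-O(1/n)$, the two sample quantiles are within $\delta=Ln^{-1/2}$ of $r_L$ and $r_U$. Then $T_n$ lies between the statistics for the fixed ranges $[r_L+\delta,r_U-\delta]$ and $[r_L-\delta,r_U+\delta]$.

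Each of these ranges is mapped onto $[r_L,r_U]$ by some $x\mapsto a+\varsigma x$ with $|a|+|\varsigma-1|\le C\delta$. The statistic is unchanged when this map is applied to both the data and the range. The transformed series is an autoregression with innovations $\varsigma\eps_t$ and an intercept changed by $O(\delta)$. It remains to check that it is a neighbour, for a larger $\lambda$.

Condition (N1) is clear. Condition (N3) holds because rescaling changes $\int x^jK\,dF'$ by at most $C\delta\|K\|_*\int(1+|x|^3)dF'$. For (N2), let $|I|\le1$ and $x\in I$. The Lipschitz property of $f$ and Eq.~\eqref{eq:ftail} give, respectively, the two bounds in
\[
|F(I/\varsigma)-F(I)|\le C\delta\min\{(1+|x|)|I|,\ (1+|x|)^{-1}\}\le C\delta\sqrt{|I|}.
\]
Part 7 therefore applies to both bounding statistics. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}

The pair $(\phi,F)$ is a neighbour of itself, and $x_0$ is independent of $\eps_1,\dots,\eps_n$. Apply Proposition~\ref{prop:BE} conditionally on $x_0$ and integrate to get the first bound. By Markov's inequality $P(\Omega_n)\to1$, so Propositions~\ref{prop:nb} and \ref{prop:BE} give the second. No exponent of $\log n$ in their proofs depends on the model. \qed

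\subsubsection*{Proof of Proposition~\ref{prop:size}}

Let $F_\infty$ be the distribution function of $T_\infty$, which is continuous. Condition on $x_0$ and put $\delta=L(1+\|x_0\|)n^{-1/2}$. By Proposition~\ref{prop:BE}, the conditional law of $1-F_\infty(T_n)$ is within Kolmogorov distance $\delta$ of the uniform law. On the event $\mathcal N$ of Proposition~\ref{prop:nb}, we also have $|p_n^*-1+F_\infty(T_n)|\le\delta$. Hence
\[
|P(p_n^*\le\alpha\mid x_0)-\alpha|\le2\delta+P(\mathcal N^c\mid x_0),
\]
and integration proves the first claim. With six moments, the inequality of von Bahr and Esseen (1965) gives $E|\sum_t(\eps_t^4-E\eps_t^4)|^{3/2}\le Cn$. Thus $P(\Omega_n^c)\le Cn^{-1/2}$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:lower}}

Let $\ell=r_U-r_L$. By affine invariance, the limit under $P_\sigma$ is that for standard normal data and the range $[0,\ell/\sigma]$. Given $G(\infty)$ and $\{G(r):r\le\ell/2\}$, the vector $G(\ell)$ is non-degenerate Gaussian. So the supremum over $[0,\ell]$ strictly exceeds that over $[0,\ell/2]$ with positive probability. By Theorem~\ref{thm:main}, there are $x$ and $c_1>0$ such that $P_2(T_n\le x)-P_1(T_n\le x)\ge c_1$ for large $n$.

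Divide $[1,2]$ into $\nu=\lceil a\sqrt n\rceil$ equal parts. For some adjacent endpoints $\sigma$ and $\sigma'$, the two values of $P(T_n\le x)$ differ by at least $c_1/\nu$. The Kullback--Leibler divergence between the two sample laws is at most $Cn/\nu^2$. For a large constant $a$, their total variation distance is therefore at most $1/2$. An estimate cannot be at distance less than $c_1/(2\nu)$ from both values. Hence its two probabilities of an error of at least this size sum to at least $1/2$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 299--303.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.} 18, 1848--1869.

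Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10, 672--688.

Chan, K. S. (1990). Testing for threshold autoregression. \emph{Ann. Statist.} 18, 1886--1894.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. \emph{Bernoulli} 13, 581--599.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2562--2586.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Davies, R. B. (1977). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika} 64, 247--254.

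D\"umbgen, L., van de Geer, S., Veraar, M. and Wellner, J. (2010). Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117, 138--160.

Fang, X., Koike, Y., Liu, S.-H. and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

Gao, Z. and Zhang, W. (2026). Cubic-root Gaussian approximation under unrestricted covariance. arXiv:2608.30221.

\emph{Gaussian approximation for maxima under physical dependence} (2026). arXiv:2612.26982.

Giannerini, S., Goracci, G. and Rahbek, A. (2022). The validity of bootstrap testing in the threshold framework. arXiv:2201.00028.

Giannerini, S., Goracci, G. and Rahbek, A. (2024). The validity of bootstrap testing for threshold autoregression. \emph{J. Econometrics} 239, 105379.

Goracci, G., Giannerini, S., Chan, K. S. and Tong, H. (2021). Testing for threshold effects in the TARMA framework. arXiv:2103.13977.

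Hansen, B. E. (1996). Inference when a nuisance parameter is not identified under the null hypothesis. \emph{Econometrica} 64, 413--430.

Hansen, B. E. (1999). Testing for linearity. \emph{J. Econ. Surveys} 13, 551--576.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. \emph{Res. Math. Sci.} 1, 13.

Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32, 111--131.

Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

O'Donnell, R., Servedio, R. A. and Tan, L.-Y. (2022). Fooling polytopes. \emph{J. ACM} 69(2).

Tong, H. (1990). \emph{Non-linear Time Series: A Dynamical System Approach}. Oxford University Press.

\endgroup

\appendix
\section{Auxiliary Lemmas}\label{sec:aux}

\begin{lemma}\label{lem:tools}
The following known inequalities hold with an absolute constant $C$.
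\begin{enumerate}
\item (Kane, 2014, Theorem 1.) Let $g$ be the indicator of an intersection of $D$ halfspaces, and let $\omega$ be uniform on $\{-1,1\}^\nu$. The average sensitivity of $g$, that is, the expected number of coordinates whose reversal changes $g(\omega)$, is at most $C\sqrt{\nu\log(2D)}$.
\item (Nazarov; see Chernozhukov et al., 2017.) If $\zeta$ is a Gaussian vector in $\R^D$ with unit variances and any mean, then $P(|\max_i\zeta_i-x|\le\delta)\le C\delta\sqrt{\log(2D)}$.
\item (Kahane--Khintchine; Ledoux and Talagrand, 1991, Chapter 4.) Let $\Delta=\|a_0+\sum_i\omega_ia_i\|$ in a normed space, with independent fair signs. Then $(E\Delta^q)^{1/q}\le C\sqrt q\,(E\Delta^2)^{1/2}$ for $q\ge2$.
\item (Nemirovski; see D\"umbgen et al., 2010.) For independent centred vectors $\zeta_t\in\R^D$, $E\|\sum_t\zeta_t\|_\infty^2\le C\log(2D)\sum_tE\|\zeta_t\|_\infty^2$.
\item (Bercu and Touati, 2008, Theorem 2.1; Freedman, 1975.) Let $\mathcal M$ be a square integrable martingale started at zero, and let $x,y>0$. Then
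\[
P(|\mathcal M_n|\ge x,\ [\mathcal M]_n+\langle\mathcal M\rangle_n\le y)\le2e^{-x^2/(2y)}.
\]
If its increments are bounded by one, then also
\[
P(|\mathcal M_n|\ge x,\ \langle\mathcal M\rangle_n\le y)\le2e^{-x^2/(2y+2x)}.
\]
\end{enumerate}
\end{lemma}

In the next two lemmas $\cK=[r_L-2,r_U+2]$.

\begin{lemma}\label{lem:info}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:ftail}
f(x)\le C/(1+x^2).
\end{equation}
Moreover, for intervals $I\subset\cK$ of positive length:
\begin{enumerate}
\item $\|V(I)\|\le C|I|$, and $V(I)\preceq CV(I')$ if $I'\subset\cK$ is adjacent to $I$ and of equal length;
\item $V(I)$ is non-singular, and $z^\intercal V(I)^{-1}z\le C\|z\|^2/|I|$ for every $z=(1,x_1,\dots,x_p)^\intercal$, provided that $x_d\in I$ when $d\le p$.
\end{enumerate}
For half-lines with endpoint in $\cK$, the eigenvalues of $V(I)$ lie in $[1/C,C]$. The functions $A$ and $B$ are bounded and Lipschitz on $\cK$.
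\end{lemma}

\begin{proof}
Since $f$ is Lipschitz, it exceeds $f(x)/2$ within distance $f(x)/C$ of $x$. Hence $f(x)^2\le CP(|\eps_t|\ge|x|)$, and the fourth moment gives Eq.~\eqref{eq:ftail}.

If $d>p$, let $P_I$ be the identity. Otherwise let $P_I$ be the linear map that replaces the coordinate $x_d$ of $(1,x_1,\dots,x_p)^\intercal$ by $(x_d-\inf I)/|I|$. We show that the eigenvalues of $P_IM(I)P_I^\intercal$ lie in $[|I|/C,\,C|I|]$. Write
\begin{equation}\label{eq:split}
U_t=\eps_{t-d}+\Xi,\qquad Z_t=aU_t+\Xi',
\end{equation}
where $a$ is the coefficient of $\eps_{t-d}$ in $Z_t$, and $\Xi,\Xi'$ are affine in the other innovations. On $\{U_t\in I\}$ we have $\|P_IZ_t\|\le C(1+\|\Xi'\|)$. As $f$ is bounded, the upper bound follows.

Given the earlier observations, the density of $(X_{t-1},\dots,X_{t-\bar p})$ is a product of values of $f$. Its unconditional density is therefore bounded below on compact sets. Restrict $X_{t-d}$ to $I$ and the other lags to $[0,1]$. This bounds $P_IM(I)P_I^\intercal$ below by $|I|/C$ times the Gram matrix of $1,x_1,\dots,x_p$ on the unit cube, which is positive definite.

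Items 1 and 2 follow, because $P_I^{-1}$ and $P_{I'}P_I^{-1}$ are bounded and $\|P_Iz\|\le2\|z\|$. The lower bound applied to a fixed interval on either side of $\cK$ handles half-lines. Finally, $V(r)$ is Lipschitz on $\cK$ and $B(r)^2=V(r)^{-1}+V((r,\infty))^{-1}$.
\end{proof}

\begin{lemma}\label{lem:compare}
For a $\lambda$-neighbour and the process in Eq.~\eqref{eq:trunc}, let $\bar M(I)=E[\bar Z_t\bar Z_t^\intercal\one(\bar U_t\in I)]$ and $\bar V(I)=\bar M(I)\int x^2dF'$. Let $I$ be an interval in $\cK$ of length $\ell\ge1/n$, or a half-line with endpoint in $\cK$, in which case put $\ell=1$. Then
\[
\|V(I)^{-1/2}\{\bar V(I)-V(I)\}V(I)^{-1/2}\|\le L(n\ell)^{-1/2},
\]
and the same holds with $M,\bar M$ in place of $V,\bar V$.
\end{lemma}

\begin{proof}
The two innovation variances differ by at most $\lambda n^{-1/2}$, by (N3). It is thus enough to bound the entries of $P_I\{\bar M(I)-M(I)\}P_I^\intercal$ by $L\sqrt{\ell/n}$, where $P_I$ is the identity for a half-line.

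Let $I$ be bounded, and use the decomposition in Eq.~\eqref{eq:split} in both models. Each entry is a sum of at most four terms $E[\Xi_1\Xi_2\beta(\eps_{t-d}+\Xi)]$. Here $\Xi,\Xi_1,\Xi_2$ are affine forms, possibly constant, in the innovations other than $\eps_{t-d}$. The function $\beta$ is the same in both models, vanishes outside $I$ and has total variation at most $C$. It is therefore a signed mixture, of total weight at most $C$, of indicators of subintervals of $I$.

By (N2), integrating $\eps_{t-d}$ against $F$ rather than $F'$ costs at most $L\sqrt{\ell/n}$. What remains is
\begin{equation}\label{eq:form}
E[\Xi_1\Xi_2K(\Xi)],\qquad K(y)=\int\beta(u)f(u-y)\,du .
\end{equation}
For $0\le u\le\ell$, Eq.~\eqref{eq:ftail} gives $|f(x+u)-f(x)|\le C\min\{\ell,(1+x^2)^{-1}\}$, and the integral of this bound is at most $C\sqrt\ell$. Hence $\|K\|_*\le C\sqrt\ell$.

For a half-line, write its indicator as a bounded monotone Lipschitz function plus a function of bounded variation supported on a unit interval. The second part is treated as above. The first already gives an expectation as in Eq.~\eqref{eq:form}, with $\|K\|_*\le C$ and affine forms that may involve $\eps_{t-d}$.

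It remains to compare this expectation between the two models. First change the laws of the at most $m$ innovations from $F'$ to $F$, one at a time. As a function of one innovation $x$, the integrand is a quadratic polynomial times $K(a_0+a_1x)$ with $|a_1|\le C$. The coefficients of the polynomial have expected modulus at most $C$. By (N3), the total cost is at most $Ln^{-1/2}\|K\|_*$. Then change the affine forms to the true ones. By Cauchy's estimate for the reciprocals of the autoregressive polynomials, their coefficient sequences differ by at most $Ln^{-1/2}$ in $\ell^1$, truncation included. H\"older's inequality and $\int|x|^3dF<\infty$ bound this second cost by $Ln^{-1/2}\|K\|_*$ as well.
\end{proof}

\end{document}
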